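# Convex Variational Inference up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex variational methods bound the log-partition function of a graphical model by maximizing energy plus a concave entropy surrogate over pseudo-marginals. Their known guarantees are much weaker than those of correlation decay algorithms, and Risteski (COLT 2016) asked whether a convex relaxation can recover the latter. This paper gives a positive answer for binary pairwise models with a contractive tree recursion. We define a semidefinite hierarchy in which each conditional entropy is bounded by the risk of a least-squares regression on local features. Its value is an upper bound for all parameters. For contractive models on $n$ variables, its error at level $r$ is at most $Cne^{-\eta r}$. On bounded-degree graphs, this gives a fully polynomial approximation scheme for hard-core and antiferromagnetic two-spin models up to the uniqueness threshold, for Ising models with arbitrary signs up to the tree threshold, and for matchings. We also show that the Ising threshold is sharp for the hierarchy.

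**General Terms:** Algorithms, Theory

**Keywords:** Variational inference, partition function, convex hierarchies, correlation decay, graphical models

## 1 Introduction

Variational inference writes the log-partition function $\log Z$ as a maximum of energy plus entropy over distributions [24]. A *convex* variational method replaces the distributions by locally consistent pseudo-marginals and the entropy by a concave upper bound. The resulting program has no spurious local optima, and it bounds $\log Z$ from above for every model. The difficulty is to prove that the bound is close to $\log Z$.

Correlation decay algorithms [2, 25] have much stronger guarantees on a restricted class of models. They truncate a recursion for conditional marginals and approximate $\log Z$ to within $\varepsilon$ in time polynomial in $n/\varepsilon$. They apply to matchings [4], and to hard-core and antiferromagnetic two-spin models up to the tree uniqueness threshold [14, 25]. Beyond that threshold, no fully polynomial scheme exists unless NP = RP [23].

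Can a convex variational method be equally accurate on these models? Risteski [19] raised this question after proving guarantees for Sherali–Adams and Lasserre relaxations on dense and low threshold rank graphs. His error is a fraction of the total interaction strength. That analysis and its refinement in [11] round to product measures after conditioning on a few variables, and their entropy surrogate has error $\Omega(n)$ even on disjoint edges (Section 3.2).

Another approach truncates the chain rule for entropy, so that each variable is conditioned on one window of earlier variables [9, 17]. The result closest to ours is that of Scalet et al. [21], who prove convergence of this relaxation on $\mathbb Z^D$, for quantum systems as well, assuming exponentially decaying effective interactions. Their program has size $\exp(O(\log^D(n/\varepsilon)))$, which is polynomial only for $D=1$. On a general bounded-degree graph, a window of logarithmic radius can contain $n^{\Omega(1)}$ variables.

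We instead predict each variable by a linear combination of functions on *all* small connected windows around it. To our knowledge, this gives the first convex variational approximation scheme that is fully polynomial up to the uniqueness threshold. Our contributions are:

- defining a relaxation whose constraints and entropy surrogate do not depend on the model's weights, and bounding the time to solve it (Section 4.1);
- proving that its error decays exponentially in the level whenever the conditional marginals obey a contractive recursion (Section 4.2);
- verifying this condition for Ising, hard-core, antiferromagnetic two-spin and matching models, and proving that the Ising threshold cannot be improved (Section 5).

## 2 Partition Function Estimation Task

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$, numbered arbitrarily. Some edges may be declared *hard*. The feasible configurations are
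$$\Omega=\{x\in\{0,1\}^V: x_ux_v=0\text{ for every hard edge }uv\}.$$
A model is given by
$$\theta(x)=\sum_v\theta_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v,\qquad Z=\sum_{x\in\Omega}e^{\theta(x)},\qquad \mu(x)=e^{\theta(x)}/Z\quad(x\in\Omega).$$
The task is to approximate $\log Z$ to additive error $\varepsilon$. Adding a constant to $\theta$ does not affect any error below, so we normalize $\theta(0)=0$.

Vertex $i$ is *blocked* at $x$ if $x_u=1$ for some hard edge $ui$ with $u<i$. Let $e_i(x)$ be the indicator that $i$ is not blocked. The map $\pi(x)_i=x_ie_i(x)$ sends $\{0,1\}^V$ into $\Omega$ and fixes $\Omega$ pointwise.

## 3 Variational Relaxations

### 3.1 Notation and Preliminaries

Gibbs' principle states that $\log Z=\max_\nu\{\mathbb E_\nu\theta+H(\nu)\}$ over distributions $\nu$ on $\Omega$.

A set $S$ is an *$m$-cluster at $v$* if it is empty or if $S\cup\{v\}$ lies in a connected set of at most $m$ vertices. The union of an $m$-cluster and an $m'$-cluster at $v$ is an $(m+m')$-cluster at $v$.

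Fix a level $r\ge1$. A *region* is a connected set of at most $2r$ vertices. Let $\mathcal L_r$ be the span of the monomials $x_S=\prod_{v\in S}x_v$ with $S$ inside a region. Let
$$\mathcal V_i=\operatorname{span}\{x_S: S\subseteq\{1,\dots,i-1\}\text{ is an $r$-cluster at }i\}.$$
A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on $\mathcal L_r$ with $\tilde{\mathbb E}1=1$ such that:

- **(P1)** $\tilde{\mathbb E}f\ge0$ whenever $f$ depends on a single region and $f\ge0$ on $\Omega$;
- **(P2)** $\tilde{\mathbb E}[\mathbf 1\{x_i=c\}\phi^2]\ge0$ for all $i$, $c\in\{0,1\}$ and $\phi\in\mathcal V_i$.

These are local Sherali–Adams and Lasserre constraints. Every distribution on $\Omega$ satisfies them.

### 3.2 Single-Window Entropy Bounds

The surrogate of [11, 19] is $\min_{|S|\le k}\{H(X_S)+\sum_{i\notin S}H(X_i\mid X_S)\}$. Consider $n/2$ disjoint edges with a fixed nonzero coupling. At $\mu$, each edge missed by $S$ contributes its mutual information as an excess. The relaxation therefore has error $\Omega(n)$ for every $k\le n/4$.

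The surrogate of [9, 17] is $\sum_iH(X_i\mid X_{S_i})$, with $S_i\subseteq\{1,\dots,i-1\}$. It handles this example, but it needs a table of $2^{|S_i|}$ entries to use $|S_i|$ earlier variables.

## 4 Regression-Based Relaxation

For $p\in[0,1]$ and $t\in(0,1]$, direct calculation gives
$$\min_{\phi\in\mathbb R}\Big\{\frac pt(1-\phi)^2+(1-p)\phi^2\Big\}=\frac{p(1-p)}{p+t(1-p)},\qquad \int_0^1\frac{p(1-p)}{p+t(1-p)}\,dt=-p\log p. \tag{1}$$
This is a scalar form of Kosaki's variational formula [13], which Brown, Fawzi and Fawzi [5] used to bound quantum conditional entropies by semidefinite programs. We restrict the predictor $\phi$ to $\mathcal V_i$. Define the loss and risk
$$\Lambda_{i,c,t}(\phi)=\frac{\mathbf 1\{x_i=c\}}t(1-\phi)^2+\mathbf 1\{x_i\ne c\}\phi^2,\qquad \mathsf R_{i,c,t}(\tilde{\mathbb E})=\inf_{\phi\in\mathcal V_i}\tilde{\mathbb E}\Lambda_{i,c,t}(\phi).$$
The level-$r$ relaxation is
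$$U_r(\theta)=\sup_{\tilde{\mathbb E}}\Big\{\tilde{\mathbb E}\theta+\sum_{i=1}^n\sum_{c=0}^1\int_0^1\mathsf R_{i,c,t}(\tilde{\mathbb E})\,dt\Big\}. \tag{2}$$
The weights enter only through the linear term $\tilde{\mathbb E}\theta$. Tree recursions and potential functions appear only in the analysis.

### 4.1 Validity and Time Complexity

**Theorem 1.** *The objective in (2) is concave, and $U_r(\theta)\ge\log Z$ for every model. If $G$ has maximum degree at most $\Delta\ge2$, an $\varepsilon$-optimal solution and an $\varepsilon$-approximation of $U_r(\theta)$ can be computed deterministically in time polynomial in $n$, $\Delta^r$, $1/\varepsilon$ and the encoding length of $\theta$.*

At bounded degree, level $r=O(\log(n/\varepsilon))$ thus takes polynomial time. At that level, $\mathcal V_i$ involves every earlier variable within logarithmic distance of $i$. By (1), the $i$th entropy term is also at most $H(X_i\mid X_S)$ for every $r$-cluster $S$ of earlier variables at $i$.

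### 4.2 Approximation Guarantees

We first state the contraction property in a form that covers all our applications. It is similar to the real contraction condition of Shao and Sun [22].

Fix an integer $d\ge1$ and constants $\kappa,\delta\in(0,1)$ and $M\ge1$. Let $\mathbb I=[-1,1]$, and let $\mathbb I_\delta$ be its open $\delta$-neighborhood in $\mathbb C$. A *gate* is a function $g:\mathbb I^d\to\mathbb R$ with a holomorphic extension to $\mathbb I_\delta^d$ bounded by $M$. It is *contracting* if $|g|\le1$ and $\|\nabla g\|_1\le\kappa$ on $\mathbb I^d$.

A *recursion over $W\subseteq V$* is a finite rooted tree. Each node $a$ has a site in $V$, equal or adjacent to its parent's site. For every $x\in\{0,1\}^V$, the node has a value
$$q_a(x)=g_{a,x}(y_1,\dots,y_d),\qquad y_j=\sum_{a'\text{ child of }a}w_{ja'}\,q_{a'}(x),\qquad \sum_{a'}|w_{ja'}|\le1. \tag{3}$$
The weights do not depend on $x$. The gate $g_{a,x}$ is selected by a fixed set of at most $d$ coordinates in $W$, each equal or adjacent to the site of $a$. All gates other than the root's are contracting.

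**Definition.** A model is *$(d,\kappa,\delta,M)$-contractive* if:

1. every vertex $v$ lies on at most $d$ hard edges and satisfies $|\theta_v|+\sum_u|\theta_{uv}|\le M$;
2. for each $i$, there is a recursion over $\{1,\dots,i-1\}$ with root site $i$ whose root value $\ell_i$ satisfies
$$\ell_i(x)=\log\frac{\mu(X_i=1\mid x_{<i})}{\mu(X_i=0\mid x_{<i})}\qquad\text{whenever }x\in\Omega\text{ and }e_i(x)=1.$$

Contraction gives good pointwise approximations to conditional marginals. That alone does not suffice, because a pseudo-expectation can be large on a function that is small at every configuration. We need to track how functions decompose into local pieces.

Consider decision trees that read coordinates of $x$, without repetition on a branch, and have leaf values in $\mathbb I$. Such a tree has *cost $m$ at $v$* if the coordinates read on each branch form an $m$-cluster at $v$. Its depth is then at most $m$. Let $\mathcal D_v(m)$ be the convex hull of the functions computed by these trees. For a series $P(z)=\sum_{m\ge0}P_mz^m$ with nonnegative summable coefficients, write
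$$f\prec_vP\quad\text{if}\quad f=\sum_mP_mf_m\ \text{ for some }f_m\in\mathcal D_v(m).$$
Write $f\prec P$ if this holds with each $f_m$ in the convex hull of $\bigcup_v\mathcal D_v(m)$.

At an unblocked vertex, the minimizer in (1) for $p=\mu(X_i=c\mid x_{<i})$ is $1-tb_{i,c,t}$, where
$$b_{i,c,t}=\big(e^{(2c-1)\ell_i}+t\big)^{-1}.$$

**Lemma 2.** *There are $z_0>1$ and $K$, depending only on $(d,\kappa,\delta,M)$, such that every contractive model has a series $P$ with $P(z_0)\le K$ and $b_{i,c,t}\prec_iP$ for all $i,c,t$. The decision trees read only coordinates below $i$, and the terms of the expansion can be chosen continuous in $t$.*

This lemma is closely related to local perfect sampling [1]. Davies and Tan [6] obtain constant expected time up to the uniqueness threshold by adding a recursively sampled correction to a local approximation; see also [7]. Our proof has the same outline and uses Bernoulli factories for analytic functions [16]. We give it in full because we need a query budget that has exponential tails and is drawn *before* any coordinate is read.

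The next lemma is the main step. It shows that pseudo-expectations nearly respect every identity whose expansion converges exponentially, however slow the rate.

**Lemma 3.** *Suppose each vertex lies on at most $d$ hard edges, and let $z_0>1$. There is $\eta_0=\eta_0(z_0,d)>0$ with the following property. Let $f\prec P$ and $g\prec P'$ agree on $\Omega$. Suppose that $P$ has degree at most $2r/(d+1)$, that $P'$ has no terms of degree below $k$, and that $P(z_0),P'(z_0)\le K$. Then every pseudo-expectation satisfies*
$$|\tilde{\mathbb E}f|\le Ke^{-\eta_0k}.$$

The proof applies a noise operator with a complex parameter and continues analytically from pure noise to no noise. Related continuation arguments appear in Barvinok's interpolation method [3] and in population recovery [15].

The chain rule gives the identity $\theta(x)-\sum_i\log\mu(x_i\mid x_{<i})=\log Z$ on $\Omega$. Expanding it by Lemma 2 and applying Lemma 3 yields the main result.

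**Theorem 4.** *There are $C,\eta>0$, depending only on $(d,\kappa,\delta,M)$, such that every contractive model satisfies, for all $r\ge1$,*
$$0\le U_r(\theta)-\log Z\le Cne^{-\eta r}.$$

Taking $r=\lceil\eta^{-1}\log(Cn/\varepsilon)\rceil$ gives a fully polynomial approximation scheme on bounded-degree graphs. On arbitrary graphs, the time is $n^{O(\log(n/\varepsilon))}$. The solution also approximates marginals.

**Corollary 5.** *Suppose the models $\theta+sx_v$, $|s|\le4\sqrt\varepsilon$, are contractive with common constants, and $Cne^{-\eta r}\le\varepsilon$. Then every $\varepsilon$-optimal solution of (2) satisfies $|\tilde{\mathbb E}x_v-\mu(X_v=1)|\le\sqrt\varepsilon$.*

## 5 Applications and Discussion

### 5.1 Models Below the Threshold

An Ising model has weights $\exp(\sum_vh_v\sigma_v+\sum_{uv}J_{uv}\sigma_u\sigma_v)$, where $\sigma_v=2x_v-1$.

A two-spin model $(\beta,\gamma,\lambda)$ gives weight $\lambda$ to each vertex in state 1, and weights $\beta,1,\gamma$ to edges with two, one and no endpoints in state 1. It is *antiferromagnetic* if $0\le\beta\le\gamma$, $\gamma>0$, $\beta\gamma<1$ and $\lambda>0$. It is *up-to-$\Delta$ unique* if, for each $1\le D<\Delta$, the map $R\mapsto\lambda\big(\frac{\beta R+1}{R+\gamma}\big)^D$ has derivative of modulus less than 1 at its positive fixed point. The hard-core model is the case $\beta=0$, $\gamma=1$.

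**Theorem 6.** *The following models are contractive, with constants depending only on the displayed parameters.*

*(a) Ising models on any graph with $|h_v|+\sum_u|J_{uv}|\le B$ for every $v$, and $\sum_{u\ne w}\tanh|J_{uv}|\le\kappa<1$ for every $v$ and every neighbor $w$ of $v$.*

*(b) Hard-core models of maximum degree $\Delta\ge3$ with vertex activities in $[1/B,\lambda]$, where $\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.*

*(c) Antiferromagnetic two-spin models of maximum degree $\Delta$ with $(\beta,\gamma,\lambda)$ up-to-$\Delta$ unique.*

*(d) Weighted matchings in a graph of maximum degree $\Delta$ with edge activities in $[1/B,B]$. Here $G$ is the line graph and all its edges are hard.*

Part (a) includes all bounded-degree models with bounded fields and $(\Delta-1)\tanh\max|J_{uv}|<1$. It also includes dense models under Dobrushin's condition $\sum_u\tanh|J_{uv}|\le\kappa$. In parts (a), (b) and (d), one vertex weight can be perturbed slightly, so Corollary 5 applies for small $\varepsilon$.

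### 5.2 Models Above the Threshold

By [23], the thresholds in (b) and (c) cannot be improved for any fully polynomial scheme unless NP = RP. For Ising models, we can show unconditionally that the hierarchy changes behavior at the threshold.

**Theorem 7.** *Let $\Delta\ge3$ and $(\Delta-1)\tanh J>1$. There are $c_0>0$ and arbitrarily large $\Delta$-regular Ising models, with zero fields and couplings $\pm J$, such that $U_r(\theta)-\log Z\ge c_0n$ for all $r\le c_0\log n$.*

The worst-case error per variable therefore decays exponentially in $r$ below the threshold and does not tend to zero above it.

## 6 Conclusion

One convex variational hierarchy, which gives a valid upper bound for every binary pairwise model, attains the correlation decay guarantees for Ising, hard-core, antiferromagnetic two-spin and matching models. Approximation schemes for these bounded-degree models were already known, and we do not improve their running times. What is new is that a convex relaxation achieves the same accuracy in polynomial time over the same range. Our constants deteriorate near the threshold. The critical case and models with more than two states are left for future work.

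## References

[1] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.

[2] A. Bandyopadhyay and D. Gamarnik. Counting without sampling: Asymptotics of the log-partition function for certain statistical physics models. *Random Struct. Algorithms*, 2008.

[3] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[4] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali. Simple deterministic approximation algorithms for counting matchings. In *Proc. STOC*, 2007.

[5] P. Brown, H. Fawzi, and O. Fawzi. Device-independent lower bounds on the conditional von Neumann entropy. *Quantum*, 2024.

[6] E. Davies and B. Tan. Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537, 2026.

[7] Exact local sampling from coupling independence. arXiv:2612.31093, 2026.

[8] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

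[9] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. In *Proc. AISTATS*, 2007.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *Proc. STOC*, 2019.

[12] K. Jung and D. Shah. Inference in binary pair-wise Markov random fields through self-avoiding walks. Preprint, 2006.

[13] H. Kosaki. Relative entropy of states: A variational expression. *J. Operator Theory*, 1986.

[14] L. Li, P. Lu, and Y. Yin. Correlation decay up to uniqueness in spin systems. In *Proc. SODA*, 2013. Numbering follows arXiv:1111.7064.

[15] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *Proc. FOCS*, 2013.

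[16] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[17] D. Poulin and M. B. Hastings. Markov entropy decomposition: A variational dual for quantum belief propagation. *Phys. Rev. Lett.*, 2011.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] A. Risteski. How to calculate partition functions using convex programming hierarchies: Provable bounds for variational methods. In *Proc. COLT*, 2016.

[20] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *Proc. NIPS*, 2012.

[21] S. O. Scalet, A. Capel, A. N. Chowdhury, H. Fawzi, O. Fawzi, I. H. Kim, and A. Tikku. Classical estimation of the free energy and quantum Gibbs sampling from the Markov entropy decomposition. arXiv:2504.17405, 2025.

[22] S. Shao and Y. Sun. Contraction: A unified perspective of correlation decay and zero-freeness of 2-spin systems. *J. Stat. Phys.*, 2021.

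[23] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.

[24] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

[25] D. Weitz. Counting independent sets up to the tree threshold. In *Proc. STOC*, 2006.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Each risk is an infimum of linear functions of $\tilde{\mathbb E}$, so it is concave. For a distribution $\nu$, enlarging $\mathcal V_i$ to all functions of $x_{<i}$ can only lower the risk. Applying (1) conditionally on $x_{<i}$ gives
$$\sum_c\int_0^1\mathsf R_{i,c,t}(\mathbb E_\nu)\,dt\ge H_\nu(X_i\mid X_{<i}). \tag{4}$$
Summing over $i$ at $\nu=\mu$ proves $U_r\ge\log Z$.

By (P2), $\mathsf R_{i,c,t}$ is nonnegative and nonincreasing in $t$. The predictor $\phi=1$ shows that it is at most $\tilde{\mathbb E}\mathbf 1\{x_i\ne c\}$. Replacing each integral by the average over $t\in\{1/N,\dots,1\}$ therefore lowers the objective by at most $n/N$. Take $N=\lceil2n/\varepsilon\rceil$.

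There are at most $n\Delta^{O(r)}$ regions. Use as variables the moments $\tilde{\mathbb E}x_S$ for nonempty $S$ that lie in a region and contain no hard edge. Moments containing a hard edge vanish by (P1). The rest of (P1) says that every feasible assignment of a region has nonnegative pseudo-probability. Condition (P2) is a family of linear matrix inequalities. Given (P2), the inequality $s\le\mathsf R_{i,c,t}$ holds exactly when
$$\tilde{\mathbb E}\big[\mathbf 1\{x_i=c\}(\alpha-\phi)^2/t+\mathbf 1\{x_i\ne c\}\phi^2\big]-s\alpha^2\ge0\quad\text{for all }(\alpha,\phi)\in\mathbb R\times\mathcal V_i.$$
Introducing one variable $s\ge-1$ for each $(i,c,t)$ gives a semidefinite program of the claimed size, with all variables in $[-1,1]$.

Delete the matrix rows and columns indexed by monomials that vanish on $\Omega$, or on $\Omega\cap\{x_i=c\}$ in the case of (P2). The remaining monomials are linearly independent on those sets. The image of the uniform distribution under $\pi$ has full support on $\Omega$, so its moments, with all $s=-1/2$, are strictly feasible. These moments have denominator $2^n$. Every slack and eigenvalue is therefore at least $2^{-\mathrm{poly}}$ in the size of the program, and the feasible set contains a ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method [10] finds an $(\varepsilon/2)$-optimal feasible point in polynomial time. ∎

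### A.2 Proof of Lemma 2

We first need a Bernoulli factory whose number of samples is independent of their values.

**Lemma 8.** *Let $\Gamma:\mathbb I^d\to\mathbb R^{d'}$ extend holomorphically to $\mathbb I_\delta^d$ with $\|\Gamma\|_1\le M$ there. Suppose $\|\Gamma\|_1\le\alpha_0<\alpha$ on $\mathbb I^d$. There are a random integer $N$ and maps $Y_N:\{\pm1\}^{d\times N}\to\mathbb R^{d'}$ with $\|Y_N\|_1\le\alpha$ such that*
$$\Gamma(y)=\mathbb E\,Y_N(\xi),$$
*where the $\xi_{jl}$ are signs of mean $y_j$, independent of each other and of $N$. The generating function $Q$ of $N$ has radius of convergence greater than 1 and depends only on $d,\delta,M,\alpha_0,\alpha$. The maps $Y_N$ depend continuously on $\Gamma$.*

*Proof.* Let $\zeta$ be at distance $\delta/2$ from $\mathbb I$, with nearest point $y_0$. Put
$$u_\zeta=\overline{(\zeta-y_0)}/9,\qquad A_\zeta(y)=1-u_\zeta(\zeta-y).$$
For $y\in\mathbb I$, we have $\operatorname{Re}[u_\zeta(\zeta-y)]\ge\delta^2/36$ and $|u_\zeta(\zeta-y)|^2\le\delta^2/36$. Hence $|A_\zeta(y)|\le\vartheta:=(1-\delta^2/36)^{1/2}$, and
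$$\frac1{\zeta-y_j}=u_\zeta\sum_{k\ge0}A_\zeta(y_j)^k=u_\zeta\sum_{k\ge0}\mathbb E\prod_{l\le k}A_\zeta(\xi_{jl}).$$
Insert this in Cauchy's formula in each variable, group terms by total degree, and take real parts. This gives $\Gamma(y)=\sum_k\mathbb EW_k(\xi)$, where $W_k$ uses the first $k$ entries of each row and
$$\|W_k\|_1\le c_k:=C_0(k+1)^d\vartheta^k.$$
Here $C_0$ depends only on $d,\delta,M$.

Let $\varepsilon_0=(\alpha-\alpha_0)/3$, and choose $k_0$ with $\tau:=\sum_{k>k_0}c_k\le\varepsilon_0$. The mean $\Gamma_0(y)$ of $W=\sum_{k\le k_0}W_k$ has norm at most $\alpha_0+\tau$ on $\mathbb I^d$.

Given rows of length $N_0$, let $\bar W$ be the average of $W$ when $k_0$ entries are sampled without replacement from each row, independently across rows. It has mean $\Gamma_0(y)$. Sampling with replacement would instead give $\Gamma_0$ evaluated at the empirical row means. The two sampling laws differ by at most $dk_0^2/N_0$ in total variation. For a large constant $N_0$, therefore,
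$$\|\bar W\|_1\le\alpha_0+\tau+\varepsilon_0\le\alpha-\tau\quad\text{on every input}.$$

With probability $1-\tau/\alpha$, take $N=N_0$ and output $\bar W/(1-\tau/\alpha)$. For each $k>k_0$, with probability $c_k/\alpha$, take $N=N_0+k$ and output $\alpha W_k/c_k$. These outputs have the required mean and norm, and they are continuous linear functions of $\Gamma$. ∎

**Rules for expansions.** If $P(1)=1$, the relation $f\prec_vP$ describes a randomized procedure. It draws a budget $m$ with generating function $P$, reads an $m$-cluster at $v$, and outputs a number in $\mathbb I$. Its overall mean is $f(x)$. The output can be rounded randomly to a sign with the same mean. We use four rules.

- **(R1)** If $f\prec_vP$ and $g\prec_vP'$, then $sf+s'g\prec_v|s|P+|s'|P'$ and $fg\prec_vPP'$. The set $\{f:f\prec_vP\}$ is compact, convex and symmetric.
- **(R2)** If $f\prec_uP$ and $u$ is equal or adjacent to $v$, then $f\prec_vzP$.
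- **(R3)** Suppose at most $d$ fixed coordinates, equal or adjacent to $v$, select $f$ from functions that are each $\prec_vP$. Then $f\prec_vz^{d+1}P$.
- **(R4)** Let $\Gamma,\alpha,Q$ be as in Lemma 8. If all $y_j\prec_vP$ with $P(1)=1$, and all $f_j\prec_vR$, then $\sum_j\Gamma_j(y)f_j\prec_v\alpha\,Q(P^d)R$.

The first three follow by mixing and concatenating decision trees. For (R4), normalize $R(1)=1$. Draw in advance $N$, then $dN$ budgets from $P$, and one budget from $R$. Use the first $dN$ budgets to generate the signs $\xi$. Choose $j$ with probability $|Y_{N,j}(\xi)|/\alpha$, and output zero if no index is chosen. Otherwise, run the procedure for $f_j$ with the last budget and multiply its output by the sign of $Y_{N,j}(\xi)$. The mean is $\alpha^{-1}\sum_j\Gamma_j(y)f_j$. The total budget has generating function $Q(P^d)R$, whichever index is chosen. This proves (R4).

Call a probability generating function $P$ *light* if $P(z_*)\le K_*$ for constants $z_*>1$ and $K_*$ depending only on $(d,\kappa,\delta,M)$. Jensen's inequality gives $P(z_*^s)\le K_*^s$ for $s\in[0,1]$. A bounded number of products and compositions therefore preserves lightness.

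**Step 1: creating a margin.** Let $\kappa_1=(1+\kappa)/2$. By Cauchy's estimates, there is a constant $s\in(0,\delta/4]$ such that every contracting gate has $\|\nabla g\|_1\le\kappa_1$ on $(1+s)\mathbb I^d$. Hence $|g|\le1+\kappa_1s$ there.

Replace each non-root gate by $g((1+s)y)/(1+s)$, and the root gate by $g((1+s)y)$. The root value is unchanged. After replacing $\kappa$ by $(1+\kappa_1s)/(1+s)<1$ and $\delta$ by $\delta/4$, all non-root gates satisfy
$$|g|\le\kappa,\qquad\|\nabla g\|_1\le\kappa\qquad\text{on }\mathbb I^d.$$
Call a recursion *tame* if all its gates, including the root's, satisfy these bounds. Multiplying gates by numbers in $[0,1]$ preserves tameness. Below, each expansion of a node's value is taken at that node's site.

**Step 2: recursions of bounded height.** Fix $\alpha\in(\kappa,1)$. Lemma 8 and Cauchy's estimates give one light $Q$ that serves, with bound $\alpha$, for all tame gates and their gradients. Define
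$$B_0=1,\qquad B_{l+1}=z^{d+1}Q\big((zB_l)^d\big).$$
By (R1)–(R4) and induction, the root value of a tame recursion of height less than $l$ is $\prec\alpha B_l$, and hence also $\prec B_l$.

**Step 3: recursions of arbitrary height.** Choose a constant $L\ge1$ such that
$$\alpha\le1-\alpha^L,\qquad\alpha^L\big(1+Ld\,Q'(1)\big)<1,$$
where $Q'$ is the derivative of $Q$. Define
$$\Psi(z,p)=(1-\alpha^L)B_L(z)+\alpha^L\big[z^{d+2}Q((zp)^d)\big]^Lp.$$
Set $P^{(-1)}=1$ and $P^{(h)}(z)=\Psi(z,P^{(h-1)}(z))$.

The series $\Psi$ has nonnegative coefficients and converges near $(1,1)$. It satisfies $\Psi(1,1)=1$ and $\partial_p\Psi(1,1)<1$. Thus there is $p_*>1$ with $\Psi(1,p_*)<p_*$, and then $z_*>1$ with $\Psi(z_*,p_*)\le p_*$. By induction, $P^{(h)}(1)=1$ and $P^{(h)}(z_*)\le p_*$. So $P^{(h)}$ is light, uniformly in $h$.

We claim that the root value of every tame recursion of height at most $h$ is $\prec P^{(h)}$. The case $h=0$ follows from Step 2. For the inductive step, write $P=P^{(h-1)}$. Multiply the gates at depth $L$ by $s\in[0,1]$, and denote the resulting values by $q_a^s$. Every proper subtree is tame and has height at most $h-1$. Hence $q_a^s\prec P$ at every non-root node.

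At depth $L$, we have $\partial_sq_a^s=q_a\prec P$. At smaller depths,
$$\partial_sq_a^s=\sum_j\partial_jg_{a,x}(y^s)\sum_{a'}w_{ja'}\,\partial_sq_{a'}^s,\qquad y_j^s\prec zP.$$
If the children's derivatives are $\prec R$, rules (R1)–(R4) give $\partial_sq_a^s\prec\alpha z^{d+2}Q((zP)^d)R$. After $L$ applications,
$$\partial_sq^s_{\mathrm{root}}\prec\alpha^L\big[z^{d+2}Q((zP)^d)\big]^LP.$$
This also holds if there are no nodes at depth $L$, since the derivative is then zero. By (R1), the same relation holds for the integral over $s$.

Finally, $q^0_{\mathrm{root}}$ is the value of a tame recursion of height less than $L$. By Step 2 and the choice of $L$, it is $\prec(1-\alpha^L)B_L$. Adding the two expansions proves the claim.

**Step 4: the predictors.** Let $h$ bound the heights of the model's $n$ recursions. Apply (R2)–(R4) to the root gate, with bound $M+1$. This gives $\ell_i/(M+1)\prec_iP^*$ for one light $P^*$.

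The functions $y\mapsto(e^{\pm(M+1)y}+t)^{-1}$ are holomorphic on $\mathbb I_{1/(M+1)}$. They are bounded there uniformly in $t\in[0,1]$, because the denominator has real part at least $e^{-M-2}\cos1$. Another application of (R4) gives $b_{i,c,t}\prec_iP$, where $P$ is a constant multiple of a light generating function.

Only this last factory depends on $t$, and it does so continuously. The only coordinates ever read are those that select gates, and these are below $i$. ∎

### A.3 Proof of Lemma 3

**Removing the hard constraints.** Let $F=f\circ\pi=g\circ\pi$, an identity on the whole cube. A query to $\pi(x)_v$ can be answered by reading $v$ and at most $d$ neighbors. Hence
$$F\prec P(z^{d+1})\qquad\text{and}\qquad F\prec P'(z^{d+1}). \tag{5}$$
The first expansion has costs at most $2r$, so $F\in\mathcal L_r$. If $I$ is a leaf indicator in the expansion of $f$, then $I\circ\pi-I$ depends on one region and vanishes on $\Omega$. By (P1), $\tilde{\mathbb E}F=\tilde{\mathbb E}f$.

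**Adding complex noise.** Let $\sigma_S=\prod_{v\in S}(2x_v-1)$. For $\rho\in\mathbb C$, define the linear operator $\mathsf T_\rho$ by $\mathsf T_\rho\sigma_S=\rho^{|S|}\sigma_S$. Extend $\tilde{\mathbb E}$ complex-linearly and set
$$\Xi(\rho)=\tilde{\mathbb E}\,\mathsf T_\rho F.$$
This is a polynomial with $\Xi(1)=\tilde{\mathbb E}f$. For the indicator $I$ of a leaf that fixes $x_v=\tau_v$ for $v\in S$,
$$\mathsf T_\rho I=\prod_{v\in S}\Big(\rho\,\mathbf 1\{x_v=\tau_v\}+\frac{1-\rho}2\Big). \tag{6}$$
Put $z_1=z_0^{1/(d+1)}$. Each expansion in (5) gives one bound on $\Xi$.

**A bound on an ellipse.** Let $w=|\rho|+|1-\rho|\ge1$ and $\rho'=|\rho|/w\in[0,1]$. Consider a tree $T$ of cost $m\le2r$. Expand (6) into indicators, each of which has nonnegative pseudo-expectation by (P1). This gives
$$|\tilde{\mathbb E}\mathsf T_\rho I|\le w^{|S|}\,\tilde{\mathbb E}\mathsf T_{\rho'}I.$$
The numbers $\tilde{\mathbb E}\mathsf T_{\rho'}I$ are nonnegative and sum to 1 over the leaves. Therefore $|\tilde{\mathbb E}\mathsf T_\rho T|\le w^m$. The first expansion in (5) now gives
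$$|\Xi(\rho)|\le P(z_0)\le K\qquad\text{on }\mathcal E=\{\rho:|\rho|+|1-\rho|\le z_1\}. \tag{7}$$

**A smaller bound on a disc.** The absolute values of the coefficients of (6) in the basis $(\sigma_S)$ sum to $2^{-|S|}(1+|\rho|)^{|S|}$. Since $\sum_{\text{leaves}}2^{-|S|}=1$, the corresponding sum for a tree of any cost $m$ is at most $(1+|\rho|)^m$. By the second expansion in (5), the sum for $\mathsf T_\rho F$ is at most $P'((1+|\rho|)^{d+1})$.

Because $F\in\mathcal L_r$, every $\sigma_S$ with a nonzero coefficient in $F$ is supported in a region. For these, $|\tilde{\mathbb E}\sigma_S|\le1$ by (P1). With $\rho_0=\min\{1/2,(\sqrt{z_1}-1)/2\}$, we obtain
$$|\Xi(\rho)|\le P'(\sqrt{z_0})\le Kz_0^{-k/2}\qquad\text{for }|\rho|\le\rho_0. \tag{8}$$

**Continuation to $\rho=1$.** The closed disc in (8) lies in the interior of $\mathcal E$. So does the point 1, which is outside the disc. On the domain between the circle and the ellipse, let $\omega$ be the harmonic function with boundary values 1 on the circle and 0 on the ellipse. Then $\omega(1)>0$ depends only on $z_1$.

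The function $\log|\Xi|$ is subharmonic. By (7), (8) and the maximum principle (the two-constants theorem [18]),
$$|\Xi(1)|\le Kz_0^{-k\omega(1)/2}.$$
Take $\eta_0=\frac12\omega(1)\log z_0$. ∎

### A.4 Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, let $k=\lfloor r/(d+1)\rfloor-d-1$. We always have $U_r\le n(M+1)$ and $\log Z\ge0$. By enlarging $C$, we may therefore assume $k\ge0$.

For a function $b$, define
$$\Lambda^\circ_{i,c,t}(b)=e_i\big[\mathbf 1\{x_i=c\}\,tb^2+\mathbf 1\{x_i\ne c\}(1-tb)^2\big].$$

**An exact identity.** Let $x\in\Omega$ with $e_i(x)=1$, and put $p=\mu(X_i=c\mid x_{<i})$. Then $b_{i,c,t}=(1-p)/(p+t(1-p))$, and
$$\int_0^1t\,b_{i,c,t}^2\,dt=-\log p-(1-p),\qquad\int_0^1(1-tb_{i,c,t})^2\,dt=p.$$
Summing over $c$ gives $\sum_c\int_0^1\Lambda^\circ_{i,c,t}(b_{i,c,t})\,dt=-\log\mu(x_i\mid x_{<i})$. If $i$ is blocked, both sides are zero. Hence, on $\Omega$,
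$$\theta-\log Z+\sum_{i,c}\int_0^1\Lambda^\circ_{i,c,t}(b_{i,c,t})\,dt=0. \tag{9}$$

**Admissible predictors.** We now suppress the indices $i,c,t$. Split the series of Lemma 2 as $P=P_{\le k}+P_{>k}$. Let $\hat b$ be the part of the expansion of $b$ with $m\le k$. Since $k+d+1\le r$, the predictor
$$\phi=e_i(1-t\hat b)+(1-e_i)(1-c)$$
lies in $\mathcal V_i$. The difference $\Lambda(\phi)-\Lambda^\circ(\hat b)$ is a constant multiple of $x_i(1-e_i)$, which depends on one region and vanishes on $\Omega$. Thus $\mathsf R(\tilde{\mathbb E})\le\tilde{\mathbb E}\Lambda^\circ(\hat b)$ for every pseudo-expectation. It follows that
$$U_r-\log Z\le\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}f,\qquad f=\theta-\log Z+\sum_{i,c}\int_0^1\Lambda^\circ(\hat b)\,dt. \tag{10}$$
By (9), $f$ agrees on $\Omega$ with
$$g=\sum_{i,c}\int_0^1\big(\Lambda^\circ(\hat b)-\Lambda^\circ(b)\big)\,dt.$$

**Applying Lemma 3.** Write $\Lambda^\circ(b)=A_0+A_1b+A_2b^2$. Each $A_j$ depends only on $x_i$ and $e_i$, and $A_j\prec_i2z^{d+1}$. Moreover,
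$$\Lambda^\circ(\hat b)-\Lambda^\circ(b)=(\hat b-b)\big(A_1+A_2(b+\hat b)\big).$$
Use (R1) at each site $i$, integrate over $t$, and sum. This gives
$$f\prec n\big[M+1+Mz^2+4z^{d+1}(1+P_{\le k}+P_{\le k}^2)\big],\qquad g\prec4nz^{d+1}P_{>k}(1+2P).$$
The first series has degree at most $2k+d+1\le2r/(d+1)$. The second has no terms of degree below $k$. At $z_0$, both are at most $C'n$ for a constant $C'$. Lemma 3 and (10) give $U_r-\log Z\le C'ne^{-\eta_0k}$. The theorem follows with $\eta=\eta_0/(d+1)$. ∎

### A.5 Proof of Corollary 5

The objective at $\tilde{\mathbb E}$ is at least $\log Z-\varepsilon$. The same $\tilde{\mathbb E}$ is feasible for $\theta+sx_v$. Theorem 4 and Hoeffding's lemma give
$$\log Z-\varepsilon+s\,\tilde{\mathbb E}x_v\le U_r(\theta+sx_v)\le\log Z+s\,\mu(X_v=1)+s^2/8+\varepsilon.$$
Take $s=\pm4\sqrt\varepsilon$. ∎

### A.6 Proof of Theorem 6

For (a)–(c) we use Weitz's identity [25, Theorem 3.1], in its form for binary pairwise models [12; 14, Theorem 6]. It states that the marginal of $i$ given a feasible $x_{<i}$ equals the root marginal in the tree of self-avoiding walks from $i$, with weights inherited from $G$. A walk that reaches $w<i$ ends in a leaf fixed to $x_w$. A walk that closes a cycle ends in a leaf fixed to a value independent of $x$. The tree itself does not depend on $x$. We give each node the site at which its walk ends.

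**Part (a).** Omit zero couplings. For a non-root node $a$, let $J_a$ be the coupling to its parent and let $\tau_a=\tanh J_a$. A free node with effective field $u_a$ contributes $\operatorname{artanh}(\tau_a\tanh u_a)$ to its parent's field. A fixed leaf contributes $\pm J_a$.

Put $A=B/\tanh B$, so that $|J_a|\le A|\tau_a|$. Let $q_a\in\mathbb I$ be the contribution divided by $A\tau_a$. Fixed leaves have constant gates, selected by at most one coordinate. A free non-root node at site $v$ satisfies (3) with $d=1$ and
$$y=\sum_{a'}\frac{\tau_{a'}}\kappa q_{a'},\qquad g(y)=\frac{\operatorname{artanh}\big(\tau_a\tanh(h_v+A\kappa y)\big)}{A\tau_a}.$$
The hypothesis gives $\sum_{a'}|\tau_{a'}|\le\kappa$, and differentiation gives $|g'|\le\kappa$. Since $|\tanh u|\le1$ for $|\operatorname{Im}u|\le\pi/4$, the gate is holomorphic and bounded by 1 on a fixed strip. The root log-odds is $2h_i+2AB\sum_{a'}(\tau_{a'}/B)q_{a'}$, which is an affine gate.

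The remaining parts use a change of coordinates.

**Lemma 9.** *Let $I$ be a compact interval. Consider a family of maps $F:I^d\to I$ that are holomorphic and uniformly bounded on a fixed complex neighborhood of $I^d$. Suppose that a continuous $\psi\ge0$ and constants $\kappa_0<1$ and $C_1$ satisfy*
$$\sum_j|\partial_jF(p)|\,\psi(p_j)\le\kappa_0\,\psi(F(p)),\qquad\sum_j|\partial_jF(p)|\le C_1\psi(F(p)) \tag{11}$$
*for all these maps and all $p\in I^d$. Then there is a polynomial $\Phi$ mapping $I$ onto $\mathbb I$, with $\Phi'>0$ on $I$, such that the maps $\Phi\circ F\circ\Phi^{-1}$ are contracting gates with common constants.*

*Proof.* For small $s>0$, the positive function $\psi+s$ satisfies the first inequality with constant $\kappa_0+C_1s<1$. Choose the polynomial $\Phi'$ uniformly close to $1/(\psi+s)$. Then $\sum_j|\partial_jF|\,\Phi'(F)/\Phi'(p_j)$ is uniformly below 1. This sum is the gradient norm of the transformed map, and it is unchanged when $\Phi$ is normalized affinely to have image $\mathbb I$. Since $\Phi'>0$ on $I$, its inverse extends holomorphically to a neighborhood of $\mathbb I$. ∎

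In each case below, the maps are rational, with coefficients in a compact set and denominators bounded away from zero on $I^d$. The holomorphy assumption therefore holds. Unused inputs are ignored.

**Parts (b) and (c).** In terms of the probability of state 1, the tree recursion is
$$F=\frac R{1+R},\qquad R=\lambda_v\prod_jw(p_j),\qquad w(p)=\frac{\beta p+1-p}{p+\gamma(1-p)}.$$
Fixed children have $p_j\in\{0,1\}$, and we absorb them into the selection of the gate. Since $w\le1/\gamma$, all free nodes take values in some $I=[0,p_{\max}]$ with $p_{\max}<1$. Take the potential of [14], written in these coordinates:
$$\psi(p)=\sqrt{p(1-p)(\beta p+1-p)(p+\gamma(1-p))}\ \ge\ p(1-p).$$
For a free child, $|\partial_jF|=F(1-F)|w'(p_j)|/w(p_j)$, and $w>0$ on $I$. This gives the second inequality of (11).

For (c), Lemma 12 of [14], after the substitution $R_j=p_j/(1-p_j)$, states the following. Under up-to-$\Delta$ uniqueness, the first inequality of (11) holds with a constant $\kappa_0<1$ for fewer than $\Delta$ children and all $p_j\in[0,1)$. Fixed children are handled by dropping their terms and taking limits.

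For (b), we check this inequality directly, since the activities may differ. If a child is fixed to 1, then $F=0$ and there is nothing to prove. Otherwise, $\psi(p)=\sqrt p\,(1-p)$ gives
$$\sum_j|\partial_jF|\,\psi(p_j)=\psi(F)\sum_j\sqrt{Fp_j}.$$
Put $D=\Delta-1$, $\bar p=\sum_jp_j/D$ and $\bar R=\lambda(1-\bar p)^D$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\Big(\sum_j\sqrt{Fp_j}\Big)^2\le\frac{D^2\bar p\,\bar R}{1+\bar R}.$$
The right side is below 1 exactly when $\lambda(1-\bar p)^D(D^2\bar p-1)<1$. This expression is maximized at $\bar p=1/D$, where it equals $\lambda/\lambda_c(\Delta)<1$. Compactness gives a uniform $\kappa_0<1$.

In both parts, an unblocked root has log-odds $\log\lambda_i+\sum_j\log w(p_j)$. This is holomorphic and uniformly bounded for free $p_j$ near $I$. At a blocked root, select the zero gate. Lemma 9 completes both parts, with $d=\Delta$.

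**Part (d).** We use the recursion of [4]. Call a vertex of the underlying graph *covered* if it meets an occupied edge numbered below $i$. Let $\mathcal G$ be a subgraph whose edges are numbered above $i$. Set $p(\mathcal G,u)=0$ if $u$ is covered. Otherwise, let it be the probability that $u$ is unmatched in $\mathcal G$ with the covered vertices deleted. Splitting the partition function according to the partner of $u$ gives
$$p(\mathcal G,u)=\Big(1+\sum_{uv\in\mathcal G}\lambda_{uv}\,p(\mathcal G-u,v)\Big)^{-1}. \tag{12}$$
Give the node $(\mathcal G-u,v)$ the site $uv$. Whether $v$ is covered is determined by fewer than $\Delta$ earlier coordinates adjacent to that site.

Take $I=[0,1]$ and $\psi(p)=p$. For the map $F$ in (12),
$$\sum_j|\partial_jF|\,p_j=F(1-F)\le\frac{\Delta B}{1+\Delta B}F,\qquad\sum_j|\partial_jF|\le\Delta BF.$$
Thus (11) holds, and it also holds for $F=0$.

If the edge $i=uv$ is unblocked and $\mathcal G$ consists of all later edges, its conditional odds are $\lambda_i\,p(\mathcal G,u)\,p(\mathcal G-u,v)$. Substitute (12) for both factors and take logarithms. The result is holomorphic and uniformly bounded near $I^d$, and its inputs have sites adjacent to $i$. Lemma 9 completes the proof, with $d=2\Delta$.

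In all four parts, condition 1 of the definition follows from the stated bounds on the parameters. ∎

### A.7 Proof of Theorem 7

Take arbitrarily large $\Delta$-regular graphs of girth $\Omega(\log n)$ [8], and let $4r+1$ be less than the girth. We use the Ising normalization of the energy. Let $\mu_+$ and $Z_+$ refer to the zero-field model with all couplings $+J$.

**Every choice of signs has $U_r\ge\log Z_+$.** Every region induces a tree. On it, choose signs $s_v$ such that $s_us_v=\operatorname{sign}J_{uv}$ along each edge. For $S$ inside the region, set
$$\tilde{\mathbb E}\sigma_S=\Big(\prod_{v\in S}s_v\Big)\mathbb E_{\mu_+}\sigma_S.$$
For odd $|S|$ this is zero. For even $|S|$ it does not depend on the region or on the choice of $s$, because any two vertices of $S$ are joined by a unique path with fewer than $2r$ edges. On each region, $\tilde{\mathbb E}$ is a genuine expectation, so (P1) holds.

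The ball of radius $2r$ around $i$ also induces a tree. Choose $s$ consistently on that ball, and arbitrarily outside it. On all regions containing $i$, the functional $\tilde{\mathbb E}$ then agrees with the law of $(s_v\sigma_v)_v$ for $\sigma\sim\mu_+$. This proves (P2) at $i$. By (4), the $i$th entropy term is at least $H_{\mu_+}(X_i\mid X_{<i})$. The pseudo-energy equals the mean energy of the model with couplings $+J$. Hence $U_r\ge\log Z_+$.

**Some choice of signs has a much smaller partition function.** Let $\tau=\tanh J$. For small $m$, consider the vertex marginals $(1+m\sigma)/2$ and edge marginals $(1+m(\sigma+\sigma')+\tau\sigma\sigma')/4$. Denote their entropies by $H_1(m)$ and $H_2(m)$. Their Bethe value per vertex is
$$\mathcal B(m)=\frac\Delta2\big(J\tau+H_2(m)\big)-(\Delta-1)H_1(m).$$
Ruozzi's theorem [20] states that, for an attractive binary pairwise model, the log-partition function is at least the Bethe value of any locally consistent marginals. Hence $\log Z_+\ge n\mathcal B(m)$.

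The function $\mathcal B$ is even, and
$$\mathcal B(0)=\log2+\frac\Delta2\log\cosh J,\qquad\mathcal B''(0)=\Delta-1-\frac\Delta{1+\tau}>0,$$
where the inequality is equivalent to $(\Delta-1)\tau>1$. Thus $\log Z_+\ge n(\mathcal B(0)+c_1)$ for a constant $c_1>0$.

For independent uniform signs, $\mathbb EZ=2^n(\cosh J)^{\Delta n/2}=e^{n\mathcal B(0)}$. Some choice of signs therefore has $\log Z\le n\mathcal B(0)$. For that choice, $U_r-\log Z\ge c_1n$. Take $c_0\le c_1$ small enough that $r\le c_0\log n$ implies the girth condition. ∎
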